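\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{PoolMD}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{Minimax-Regret Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
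Baykal et al.\ cast active learning on a pool of $n$ points as prediction with sleeping experts. For $T$ rounds with prediction error $V$ and drift $D$, they bound the dynamic regret by $\sqrt[3]{VDT\log n}+\sqrt{DT\log n}$, up to factors of $\log T$. We give a parameter-free algorithm with regret $O(\sqrt[3]{VDT\Lambda})$, with no second term and no hidden logarithm. The factor $\Lambda$ is always $O(\log n)$. When the errors are spread evenly over time, it is of order $\log(e+n\sqrt[3]{D^2/(VT)})$ for $D^2\le VT$, which can be a constant, and we prove a matching lower bound. The gain comes from the fact that a selected point leaves the pool, which makes active learning strictly easier than prediction with expert advice. In particular, static regret $O(\sqrt{T\log(en/T)})$ is attainable. We also remove the assumption on the sampling probabilities that was needed for batches, and we determine the minimax regret against an ensemble that picks the best unlabeled batch in every round.
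\end{abstract}

\section{Introduction}
\label{sec:intro}

A pool-based active learner repeatedly scores its unlabeled points and asks for the labels of the most informative ones. The scores come from a randomly trained model, so they are noisy, and they drift as labels accumulate. Baykal, Liebenwein, Gal, Feldman and Rus~\cite{baykal} treat each point as an expert that falls asleep once it is labeled. Their main result (Theorem~2 of~\cite{baykal}) is that the algorithm \textsc{AdaProd}$^+$ has dynamic regret
\begin{equation}
\label{eq:old}
\hat O\Big(\sqrt[3]{VDT\log n}+\sqrt{DT\log n}\Big),
\end{equation}
where $V$ is the expected total squared prediction error, $D$ is the drift, and $\hat O$ hides factors of $\log T$. For batches of $b$ points they obtain $b$ times this bound, assuming that no sampling probability ever exceeds $1/b$. They leave the removal of this assumption open.

The bound~\eqref{eq:old} is inherited from the general experts problem~\cite{wei}, and its proof does not use the reason why an expert falls asleep. In active learning, an expert falls asleep \emph{because it was played}. The points against which the learner has the most regret are the ones it is most likely to select, and selecting them stops that regret from growing. We design an algorithm around this effect. Our contributions are:
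\begin{enumerate}
\item A parameter-free algorithm whose regret, in the setting of~\eqref{eq:old}, is $O(\sqrt[3]{VDT\Lambda})$, where $\Lambda$ ranges from $O(1)$ to $O(\log n)$ (Theorem~\ref{thm:main}).
\item Guarantees for every batch size with no assumption on the probabilities, both for the regret of~\cite{baykal} and against the best unlabeled batch (Theorems~\ref{thm:batch} and~\ref{thm:ens}).
\item Lower bounds in the active learning protocol itself, which determine the minimax rates up to absolute constants, including the logarithms (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\end{enumerate}

\section{Background \& Problem Formulation}
\label{sec:problem}

There are $n$ points, a batch size $b$, and $T\le m:=n/b$ rounds. The unlabeled pool starts as $A_1=[n]$. In round $t$ the learner receives a prediction $\hat\ell_t\in[0,1]^n$, for instance the previous loss vector. It chooses $\rho_t\in[0,1]^n$ supported on $A_t$ with $\sum_i\rho_{t,i}=b$. Let $\FF_t$ be the history up to this moment. The learner draws a batch $S_t\subseteq A_t$ of size $b$ with $\PP(i\in S_t\mid\FF_t)=\rho_{t,i}$, observes the losses $\ell_t\in[0,1]^n$ (one minus the informativeness), and sets $A_{t+1}=A_t\setminus S_t$. The losses may depend on the past in any way, but $\ell_t$ and $S_t$ are independent given $\FF_t$.

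\paragraph{Notation}
Logarithms are natural, $C$ and $c$ denote positive absolute constants, and $u(S)=\sum_{i\in S}u_i$. We write $\mathcal P_B$ for the partition of $[T]$ into consecutive blocks of length $B$, the last of which may be shorter. \textsc{Greedy} is the rule that minimizes $\dotp{\rho_t}{\hat\ell_t}$, splitting ties evenly.

\paragraph{Sleeping Experts and Dynamic Regret}
The following definitions are those of~\cite{baykal}. The instantaneous regret and its prediction are
\[
r_{t,i}=\Big(\frac{\dotp{\rho_t}{\ell_t}}b-\ell_{t,i}\Big)\ind{i\in A_t},\qquad
\hat r_{t,i}=\Big(\frac{\dotp{\rho_t}{\hat\ell_t}}b-\hat\ell_{t,i}\Big)\ind{i\in A_t}.
\]
Put $\xi_t=r_t-\hat r_t$, $\eps_t=\|\xi_t\|_\infty$ and $r_0=0$. The dynamic regret, prediction error and drift are
\[
\RR_T=\max_{S^*_1,\dots,S^*_T}\E\sum_{t=1}^Tr_t(S^*_t),\qquad
\VV_T=\sum_{t=1}^T\eps_t^2,\qquad
\DD_T=\sum_{t=1}^T\|\E r_t-\E r_{t-1}\|_\infty .
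\]
The maximum is over deterministic sequences of $b$-subsets of $[n]$. As in~\cite{baykal}, all three quantities refer to the run of the algorithm under consideration.

\paragraph{Ensemble Regret}
The motivation in~\cite{baykal} is to compete with an infinite ensemble, which knows $\mu_t=\E[\ell_t\mid\FF_t]$. Such an ensemble could also look at the current pool, which a deterministic sequence cannot do. We therefore also study
\[
\bar\RR_T=\E\sum_{t=1}^T\big(\dotp{\rho_t}{\mu_t}-\opt(\mu_t,A_t)\big),\qquad
\bar\DD_T=\E\sum_{t=1}^T\osc(\mu_t-\mu_{t-1}).
\]
Here $\opt(u,A)=\min\{u(S):S\subseteq A,\ |S|=b\}$, $\osc(u)=\max_iu_i-\min_iu_i$, and $\mu_0=0$.

\section{Method}
\label{sec:method}

\subsection{Background}

The usual analysis of mirror descent follows a potential that grows in each round by a stability term. Consider, informally, $b=1$ and the $\frac12$-Tsallis entropy~\cite{audibert} with a constant learning rate. A point of weight $x$ adds about $x^{3/2}$ to the stability term. It also holds about $\sqrt x$ of the potential, and this share disappears when the point is labeled, which happens with probability $x$. The two effects have the same size and opposite signs. So in active learning, the removal of points can pay for the whole stability term. We use this for heavy points and keep the Shannon entropy for light ones.

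To our knowledge this cancellation is new. The framework around it is assembled from known parts: optimistic mirror descent~\cite{rakhlin} in its single-sequence form~\cite{joulani}, several learning rates with second-order corrections~\cite{steinhardt,bubeck,chen}, restarts at dyadic scales~\cite{daniely}, and the fixed point used in~\cite{wei} to predict regrets. Regularizers that combine the Tsallis and Shannon entropies appear in the bandit literature for other purposes~\cite{zimmert}. Our idle expert is a variant of the standard device of giving a sleeping expert the learner's loss (see~\cite{gaillard}).

\subsection{\alg}
\label{sec:alg}

Our algorithm, Alg.~\ref{alg:main}, is given only $n$ and $b$. It runs in \emph{epochs}, each of which has a guess $U$ for the total prediction error.

\paragraph{Levels}
Let $H$ be the least power of two with $H\ge m$. A \emph{level} is a triple $k=(B_k,N_k,M_k)\in\{1,2,4,\dots,H\}^3$. Its entries are guesses for a block length, a number of blocks, and a number of noisy rounds. Level $k$ \emph{restarts} in rounds $1,B_k+1,\dots,(N_k-1)B_k+1$. Its parameters are
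\[
q_k=\frac{16N_kH^2}{B_kM_k},\quad \pi_k=\frac1{q_k^2},\quad \theta_k=\frac{\pi_k}H,\quad
\eta_k=\sqrt{\frac{N_k\log q_k}U},\quad s_k=\sqrt{\frac U{M_k}} .
\]
These definitions and three geometric sums give
\begin{equation}
\label{eq:params}
q_k\ge16N_k,\quad \sum_k\frac1{q_k}\le\frac12,\quad \pi:=\sum_k\pi_k\le\frac1{32},\quad n\theta_k\le b\pi_k,\quad \frac1{\eta_k}\le\sqrt U .
\end{equation}

\paragraph{Weights}
We add an \emph{idle} expert $0$, which is never labeled and has $r_{t,0}=\hat r_{t,0}=\xi_{t,0}=\rho_{t,0}=0$. In round $t$ there is a weight for each pair $j=(k,i)$ of a level $k$ and an index $i\in A_t\cup\{0\}$. Let $\JJ_t$ be the set of these pairs, and write $x(i)=\sum_kx_{k,i}$ and $x(A_t)=\sum_{i\in A_t}x(i)$. The weights lie in the polytope
\[
X_t=\Big\{x\in\mathbb R_{\ge0}^{\JJ_t}:\ \sum_jx_j=b,\quad x_{k,0}\ge b\pi_k\ \ \forall k,\quad b\,x(i)\le x(A_t)\ \ \forall i\in A_t\Big\}.
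\]
Each pair has a weight-dependent learning rate, a divergence and a correction:
\begin{gather*}
\gamma_{k,0}(u)=\eta_k,\qquad \gamma_{k,i}(u)=\max\Big\{\eta_k,\frac{\sqrt u}{2s_k}\Big\}\quad(i\ne0),\\
d_j(y,x)=\int_x^y\frac{y-u}{u\,\gamma_j(u)}\,du,\qquad
c_{k,i}(\eps)=2\eta_k\eps^2+2\eps\,\ind{i\ne0,\ \eps>s_k}.
\end{gather*}

\begin{algorithm}[t]
\caption{\alg}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $U\gets0$
\FOR{$t=1,2,\dots$}
\IF{$U=0$}
\STATE Choose $\rho_t$ by \textsc{Greedy}.
\ELSE
\STATE If $t$ begins an epoch, set $\tilde x_{t,(k,0)}=b\pi_k$ and $\tilde x_{t,(k,i)}=\theta_k$ for all $k$ and $i\in A_t$, and read $\xi_{t-1}$ and $\eps_{t-1}$ as zero in $g_t$ below.
\STATE Otherwise set $\tilde x_{t,j}=x_{t-1,j}$, except that $\tilde x_{t,(k,i)}=\theta_k$ if $i\ne0$ and $k$ restarts at $t$.
\STATE For $\alpha\in[0,1]$ define
\begin{align*}
g_{t,(k,i)}&=(\alpha-\hat\ell_{t,i})\ind{i\ne0}+\xi_{t-1,i}-c_{k,i}(\eps_{t-1}),\\
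x_t&=\argmax_{x\in X_t}\Big\{\dotp x{g_t}-\sum_{j\in\JJ_t}d_j(x_j,\tilde x_{t,j})\Big\},\qquad
\rho_{t,i}=\frac{b\,x_t(i)}{x_t(A_t)}\quad(i\in A_t).
\end{align*}
\STATE Fix $\alpha$ so that $\alpha=\dotp{\rho_t}{\hat\ell_t}/b$.
\ENDIF
\STATE Draw $S_t$ with marginals $\rho_t$, label it, and observe $\ell_t$ on $A_t$.
\STATE If $\VV_t>U$, end the epoch and set $U\gets4\VV_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Back to Active Learning}

The last constraint in $X_t$ ensures $\rho_{t,i}\le1$, so a batch with marginals $\rho_t$ can always be drawn by dependent rounding~\cite{gandhi}. The algorithm stores $O(|A_t|\log^3(em))$ weights. If one-dimensional searches are treated as exact and of logarithmic cost, as in~\cite{baykal,wei}, round $t$ takes $\tilde O(|A_t|)$ time. For \textsc{AdaProd}$^+$ it takes $\tilde O(t|A_t|)$. Sec.~\ref{app:impl} gives the details and shows that every step is well defined.

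\section{Analysis}
\label{sec:analysis}

This section states the guarantees of \alg; the proofs are in Sec.~\ref{app:analysis}. Throughout, $V>0$ and $\kappa\in[1,T]$ are any numbers such that
\begin{equation}
\label{eq:Vk}
\E\VV_T\le V,\qquad \E\max_{t\le T}\eps_t^2\le\kappa\,\frac VT .
\end{equation}
Thus $\kappa$ compares the largest error with the average one. The second condition is no restriction, since $\kappa=T$ always works. If $\eps_t\le\sigma$ for all $t$, we may take $V=\sigma^2T$ and $\kappa=1$. For $D>0$ put
\begin{equation}
\label{eq:Lambda}
\Lambda_\kappa=\log\Big(e+\frac{\kappa n}b\min\Big\{1,\sqrt[3]{\frac{D^2}{VT}}\Big\}\Big).
\end{equation}
Since $\kappa\le T\le m$, we always have $1\le\Lambda_\kappa\le2\log(en/b)$.

\subsection{Point Sampling}

The main lemma holds for all batch sizes. Call a point $i$ \emph{forced} in round $t$ if $b\ge2$ and $\rho_{t,i}=1$. Let $r^\circ_{t,i}=0$ if $i$ is forced, and $r^\circ_{t,i}=r_{t,i}$ otherwise. A point is forced at most once, and $r^\circ_t=r_t$ when $b=1$.

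\begin{lemma}[Block Regret of \alg]
\label{lem:block}
For every power of two $B\le T$,
\[
\E\sum_{I\in\mathcal P_B}\max_{i\in[n]}\sum_{t\in I}r^\circ_{t,i}\le C\sqrt{\frac{VT}B\,\log\frac{e\kappa n}{bB}} .
\]
\end{lemma}

The lemma differs from the adaptive regret bound in~\cite{baykal} in two ways. There is no additive cost per block. Also, the pool size inside the logarithm is divided by $bB$, the number of labels spent in a block. Optimizing $B$ gives our main result.

\begin{theorem}[Dynamic Regret]
\label{thm:main}
Let $b=1$. If~\eqref{eq:Vk} holds and $\DD_T\le D$, then \alg\ satisfies
\[
\RR_T\le C\sqrt[3]{VDT\Lambda_\kappa}.
\]
\end{theorem}

With $\kappa=T$, the bound is at most a constant times the first term of~\eqref{eq:old}, under no further assumption. For $V=D=1$, for example, the polynomial rate falls from $T^{1/2}$ to $T^{1/3}$. To see the effect of $\Lambda_\kappa$, take $n=O(T)$, $V=T$, $\kappa=1$ and $D=N^{3/2}/\sqrt T$ with $1\le N\le T$. The regret is then $O(\sqrt{NT}\log^{1/3}(eN))$, with no logarithm of $n$ or $T$.

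\subsection{Batch Sampling}

The next theorem needs no assumption on the sampling probabilities, which answers the question left open in~\cite{baykal}.

\begin{theorem}[Dynamic Regret for Batches]
\label{thm:batch}
For every $b$, if~\eqref{eq:Vk} holds and $\DD_T\le D$, then \alg\ satisfies
\[
\RR_T\le Cb\Big(\sqrt[3]{VDT\Lambda_\kappa}+\sqrt{DT}\Big).
\]
\end{theorem}

The second term accounts for forced points. The definition of $r_{t,i}$ charges the learner whenever $i$ beats the batch average, even if $i$ was certain to be in the batch. Against the ensemble this term can be replaced by $D$.

\begin{theorem}[Ensemble Regret]
\label{thm:ens}
Let $n\ge b(T+1)$. If $\E\VV_T\le V$ and $\bar\DD_T\le D$, then \alg\ satisfies
\[
\bar\RR_T\le Cb\Big(\sqrt[3]{VDT\log(en/b)}+D\Big).
\]
\end{theorem}

\section{Results}
\label{sec:results}

We now show that the logarithms in Theorems~\ref{thm:main} and~\ref{thm:ens}, although different, are both correct. The proofs are in Sec.~\ref{app:lower}.

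\subsection{Setup}

Let $n\ge4bT$, $\sigma\in(0,1]$, $V=\sigma^2T$ and $D>0$, and define
\[
\Gamma(L)=b\min\Big\{TD,\ \sqrt[3]{VDTL},\ \sqrt{VT}\Big\}.
\]
An algorithm is \emph{symmetric} if renaming the points renames the law of its choices in the same way. Both \alg\ and \textsc{Greedy} are symmetric. A minimax value is the infimum over algorithms of the supremum over environments in which the stated constraints hold for that algorithm.

\subsection{Minimax Rates}

\begin{theorem}[Lower Bounds]
\label{thm:lower}
For every algorithm there are oblivious environments with $\eps_t\le\sigma$ for all $t$ and $\bar\DD_T\le D$ in which, respectively,
\begin{enumerate}
\item[(a)] $\RR_T\ge c\,\Gamma(\Lambda_1)$, and moreover $\DD_T\le D$ if $b=1$ or the algorithm is symmetric;
\item[(b)] $\bar\RR_T\ge c\,\Gamma(\log(en/b))$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax Regret]
\label{cor:minimax}
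The following hold up to absolute constant factors.
\begin{enumerate}
\item[(i)] For $b=1$, the minimax value of $\RR_T$ subject to $\max_t\eps_t\le\sigma$ and $\DD_T\le D$ is $\Gamma(\Lambda_1)$. For $\sigma=1$, the same holds for every $b$ among symmetric algorithms.
\item[(ii)] For every $b$, the minimax value of $\bar\RR_T$ subject to $\E\VV_T\le V$ and $\bar\DD_T\le D$ is $\Gamma(\log(en/b))$.
\item[(iii)] For every $b$, the minimax value of the static regret $\E\max_i\sum_{t\le T}r_{t,i}$ over all environments is $\min\{T,\sqrt{T\log(en/(bT))}\}$.
\end{enumerate}
\end{corollary}

\subsection{Comparison to Existing Expert Algorithms}

When experts can be reused, static regret is $\Omega(\min\{T,\sqrt{T\log n}\})$ in the worst case~\cite{dying}. Part (iii) is below this barrier when $n/(bT)=n^{o(1)}$ and $T\ge\log n$. So our rates do not follow from a guarantee that holds for all sleeping patterns. Such guarantees are what~\cite{gaillard,luo,wei,baykal} use, as does the recent Lipschitz-adaptive meta-algorithm of Xie et al.~\cite{xie}.

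For reusable experts, the closest work is that of Wei, Hong and Lu~\cite{wei}. Their parameter-free algorithm has a bound of the form~\eqref{eq:old}. With known parameters they obtain $O(\sqrt[3]{V_2DT}+\sqrt nD)$, where $V_2$ is the total variance in the Euclidean norm and $D$ is the drift of the mean losses. They also prove a lower bound of order $\sqrt[3]{V_2DT}+D$ with two experts. Jadbabaie et al.~\cite{jadbabaie} obtain a cube-root bound in terms of the variation of the realized losses, which can be linear in $T$ under noise. Chen, Luo and Wei~\cite{chen} prove optimistic switching bounds that carry logarithms of both $n$ and $T$.

Experts that disappear are studied in~\cite{dying}, but there the adversary removes them. Arms that are used up by the learner appear in stochastic bandit models with covariates~\cite{gaucher,korkut}, and Gaucher~\cite{gaucher} observed that this can lower the regret. Those models differ from ours in both feedback and benchmark.

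\section{Conclusion}

In active learning, playing an expert removes it, and a suitable regularizer turns this into lower regret. This yields a parameter-free algorithm that improves on the guarantee of \textsc{AdaProd}$^+$ and handles all batch sizes. Against fixed sequences and under evenly spread noise, the relevant logarithm is that of the pool size divided by the number of labels spent before the losses drift appreciably. Against an ensemble that sees the pool, it is $\log(n/b)$.

\appendix

\section{Analysis}
\label{app:analysis}

We first prove an inequality for a single weight. We then bound the regret within one epoch, sum over epochs, and derive the theorems. For a pair $j$ define
\[
F_j(y,x)=\partial_yd_j(y,x)=\int_x^y\frac{du}{u\,\gamma_j(u)},\qquad \Phi_j(x)=\int_0^x\frac{du}{\gamma_j(u)} .
\]
For $j=(k,i)$, the definitions and the monotonicity of $\gamma_j$ give $d_j\ge0$ and
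\begin{equation}
\label{eq:identity}
yF_j(y,x)=d_j(y,x)+\Phi_j(y)-\Phi_j(x),\qquad \frac x{\gamma_j(x)}\le\Phi_j(x)\le\frac x{\eta_k}.
\end{equation}

\subsection{Properties of the Regularizer}

\begin{lemma}[Stability and Range]
\label{lem:reg}
Let $j=(k,i)$.
\begin{enumerate}
\item Let $x,y>0$ and $\eps\ge0$, with $x\le1$ if $i\ne0$. Then
\[
2\eps(y-x)_+\le d_j(y,x)+c_j(\eps)\,y+x\Phi_j(x)\ind{i\ne0}.
\]
\item If $i\ne0$ and $0<y\le1$, then $F_j(y,\theta_k)\le5\log q_k/\eta_k$. If $i=0$ and $x,y\in[b\pi_k,b]$, then $F_j(y,x)\le2\log q_k/\eta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the subscripts. For the first claim we may assume $y>x$. Put $a=\sqrt y-\sqrt x$ and $g=\gamma(x)$. Since $\gamma(u)\le g\sqrt{u/x}$ for $u\ge x$,
\[
d(y,x)\ge\frac{\sqrt x}g\int_x^y(y-u)u^{-3/2}\,du=\frac{2a^2}g .
\]
If $g=\eta$, then $2\eps(y-x)\le4\eps a\sqrt y\le2a^2/g+2\eta\eps^2y$, as required. Otherwise $i\ne0$ and $g=\sqrt x/(2s)$. If $\eps>s$, then $2\eps(y-x)\le c(\eps)y$. If $\eps\le s$, then $2\eps\le\sqrt x/g\le1/g$, and so
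\[
2\eps(y-x)=2\eps a^2+4\eps a\sqrt x\le\frac{a^2+2ax}g\le\frac{2a^2+x^2}g\le d(y,x)+x\Phi(x).
\]

For the second claim let $i\ne0$ and $u_0=4\eta^2s^2=4N\log q/M$. Then $u_0/\theta=4(NH/M)q^2\log q\le q^4$. Hence
\[
F(y,\theta)\le\int_\theta^{q^4\theta}\frac{du}{\eta u}+\int_{u_0}^\infty\frac{2s\,du}{u^{3/2}}=\frac{4\log q+2}\eta\le\frac{5\log q}\eta ,
\]
where we used $q\ge16$. For $i=0$ we have $F(y,x)=\log(y/x)/\eta\le\log(q^2)/\eta$.
\end{proof}

The first claim places no upper bound on $\eta_k\eps$. This is what removes the additive cost per block.

\subsection{Regret Within an Epoch}

Fix an epoch $[t_0,t_1]\subseteq[T]$ with guess $U>0$; the last epoch is cut off at $T$. Then $\sum_{t_0\le t<t_1}\eps_t^2\le U$. In this subsection $\xi_{t_0-1}$ and $\eps_{t_0-1}$ are read as zero, and a vector indexed by $i$ is extended to pairs $(k,i)$ by ignoring $k$.

By the choice of $\alpha$, we have $g_{t,j}=\hat r_{t,i}+\xi_{t-1,i}-c_j(\eps_{t-1})$ for $j=(k,i)$. On $A_t$, the vector $\rho_t$ is proportional to $x_t(\cdot)$, and $x_t(A_t)\le b$. Therefore
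\begin{equation}
\label{eq:orth}
\dotp{x_t}{r_t}=\dotp{x_t}{\hat r_t}=0,\qquad x_{t,(k,i)}\le\rho_{t,i}\le1\quad(i\in A_t).
\end{equation}
The maximizer $x_t$ is strictly positive (Sec.~\ref{app:impl}) and the constraints are affine. So there are Lagrange multipliers $\lambda_t\in\mathbb R$ and $\beta_{t,k},\nu_{t,i}\ge0$ with
\begin{equation}
\label{eq:kkt}
F_j(x_{t,j},\tilde x_{t,j})=g_{t,j}-\lambda_t+\zeta_{t,j},\qquad
\zeta_{t,(k,i)}=\begin{cases}\beta_{t,k}&i=0,\\ \sum_{i'\in A_t}\nu_{t,i'}-b\nu_{t,i}&i\in A_t.\end{cases}
\end{equation}
For $b=1$ the constraints $x(i)\le x(A_t)$ are redundant, and we take $\nu_t=0$. Complementary slackness gives
\begin{equation}
\label{eq:slack}
\dotp{x_t}{\zeta_t}=b\sum_k\pi_k\beta_{t,k},\qquad \zeta_{t,(k,i)}\ge0\ \text{ unless $i$ is forced in round $t$}.
\end{equation}
Define
\[
\Theta=\sum_{t=t_0}^{t_1}\lambda_t,\qquad W_t=\sum_{j\in\JJ_t}\Phi_j(x_{t,j}),\qquad
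Y_t=\sum_{j=(k,i)\in\JJ_t}\big(\rho_{t,i}-\ind{i\in S_t}\big)\Phi_j(x_{t,j}).
\]
The variable $Y_t$ is bounded, and $\E[Y_t\mid\FF_t]=0$. The next two lemmas hold on every sample path.

\begin{lemma}[Labeling Pays for Stability]
\label{lem:price}
$\displaystyle\Theta\le\sqrt U+\frac1{b(1-\pi)}\sum_{t=t_0}^{t_1}Y_t$.
\end{lemma}

\begin{proof}
Let $Q_t=b\lambda_t-b\sum_k\pi_k\beta_{t,k}$. Multiply~\eqref{eq:kkt} by $x_{t,j}$ and sum over $j$. By~\eqref{eq:identity} and~\eqref{eq:slack},
\[
Q_t+W_t=\dotp{x_t}{g_t}+\sum_{j\in\JJ_t}\big(\Phi_j(\tilde x_{t,j})-d_j(x_{t,j},\tilde x_{t,j})\big).
\]
For $t=t_0$ the inner product vanishes. So $Q_{t_0}+W_{t_0}\le2b\pi\sqrt U$ by~\eqref{eq:identity} and~\eqref{eq:params}.

Now let $t>t_0$ and $\eps=\eps_{t-1}\le\sqrt U$. Extend $x_t$ by zeros to $\JJ_{t-1}$. Both $x_t$ and $x_{t-1}$ have total mass $b$, so~\eqref{eq:orth} gives
\[
\dotp{x_t}{\hat r_t+\xi_{t-1}}=\dotp{x_t-x_{t-1}}{\xi_{t-1}}\le\eps\|x_t-x_{t-1}\|_1=2\eps\sum_{j\in\JJ_t}(x_{t,j}-x_{t-1,j})_+ .
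\]
Thus $Q_t+W_t\le\sum_{j\in\JJ_t}a_j$, where
\[
a_j=2\eps(x_{t,j}-x_{t-1,j})_+-c_j(\eps)x_{t,j}-d_j(x_{t,j},\tilde x_{t,j})+\Phi_j(\tilde x_{t,j}).
\]
If $j=(k,i)$ is not reset in round $t$, then Lemma~\ref{lem:reg} and~\eqref{eq:orth} give $a_j\le(1+\rho_{t-1,i})\Phi_j(x_{t-1,j})$. Pairs with $i\in S_{t-1}$ are absent from $\JJ_t$. Hence these terms sum to at most
\[
\sum_{j=(k,i)\in\JJ_{t-1}}\big(1+\rho_{t-1,i}-\ind{i\in S_{t-1}}\big)\Phi_j(x_{t-1,j})=W_{t-1}+Y_{t-1}.
\]
If $j$ is reset, then $(x_{t,j}-x_{t-1,j})_+\le(x_{t,j}-\theta_k)_++\theta_k$, and Lemma~\ref{lem:reg} gives $a_j\le2\eps\theta_k+2\Phi_j(\theta_k)\le4\theta_k\sqrt U$. Each of the at most $N_k$ restarts of level $k$ therefore adds at most $4b\pi_k\sqrt U$. Summing over $t$ and using $W_{t_1}+Y_{t_1}\ge0$, we obtain
\begin{equation}
\label{eq:sumQ}
\sum_{t=t_0}^{t_1}Q_t\le\sum_{t=t_0}^{t_1}Y_t+6b\sqrt U\sum_k\pi_kN_k .
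\end{equation}

To bound the multipliers $\beta_{t,k}$, sum~\eqref{eq:kkt} over the epoch for $j=(k,0)$. The left side telescopes, and Lemma~\ref{lem:reg} gives
\[
\sum_{t=t_0}^{t_1}\beta_{t,k}\le\Theta+\frac{2\log q_k}{\eta_k}+2\eta_kU\le\Theta+4\sqrt{N_kU\log q_k}.
\]
Together with~\eqref{eq:sumQ}, this yields
\[
(1-\pi)\Theta\le\frac1b\sum_{t=t_0}^{t_1}Y_t+\sqrt U\sum_k\pi_k\big(6N_k+4\sqrt{N_k\log q_k}\big).
\]
Since $N_k\le q_k/16$ and $\log q_k\le q_k/4$, the last sum is at most $\sum_k\pi_kq_k\le1/2\le1-\pi$.
\end{proof}

\begin{lemma}[Epoch Regret]
\label{lem:epoch}
Let $k=(B,N,M)$ be a level with $NB\ge T$ and $\eps_t\le s_k$ for $t_0\le t<t_1$. Then
\[
\sum_{I\in\mathcal P_B}\max_{i\in[n]}\sum_{t\in I\cap[t_0,t_1]}r^\circ_{t,i}\le\Theta+9\sqrt{NU\log q_k}+2\sqrt{N\VV_{t_1}} .
\]
\end{lemma}

\begin{proof}
Fix a nonempty piece $[a,a']=I\cap[t_0,t_1]$ and a point $i$. Let $\tau$ be the last round of the piece in which $i$ is unlabeled and not forced, with $\tau=a-1$ if there is none. A forced point is labeled at once, so $i$ is unlabeled and not forced throughout $[a,\tau]$. Also, $r^\circ_{t,i}=0$ for $\tau<t\le a'$.

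Sum~\eqref{eq:kkt} with $j=(k,i)$ for $a\le t\le\tau$ and with $j=(k,0)$ for $\tau<t\le a'$. All the terms $\zeta_{t,j}$ that occur are nonnegative by~\eqref{eq:slack}, and all the corrections equal $2\eta_k\eps_{t-1}^2$. Round $a$ begins the epoch or restarts level $k$, so the first stretch starts from the weight $\theta_k$. The left sides telescope on each stretch. By Lemma~\ref{lem:reg},
\[
\sum_{t=a}^\tau(\hat r_{t,i}+\xi_{t-1,i})\le\frac{7\log q_k}{\eta_k}+\sum_{t=a}^{a'}\big(\lambda_t+2\eta_k\eps_{t-1}^2\big).
\]
If $\tau\ge a$, the left side equals $\sum_{t=a}^{a'}r^\circ_{t,i}-\xi_{\tau,i}+\xi_{a-1,i}$. Otherwise it equals $\sum_{t=a}^{a'}r^\circ_{t,i}=0$.

Now take the maximizing $i$ in each of the at most $N$ pieces and add. The rounds $\tau$ with $\tau\ge a$ are distinct, and so are the rounds $a-1$. By Cauchy--Schwarz, the boundary terms total at most $2\sqrt{N\VV_{t_1}}$. Finally, $N\log q_k/\eta_k=\eta_kU=\sqrt{NU\log q_k}$.
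\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

In the first epoch, \textsc{Greedy} ensures $\hat r_{t,i}\le0$ for every point that is not forced, so $r^\circ_{t,i}\le\eps_t$. Only the last round of this epoch can have $\eps_t>0$. The epoch therefore contributes at most $\sqrt{\VV_T}$. Set $Y_t=0$ during it.

Let $\bar\eps=\max_{t\le T}\eps_t$ and $Z=T\bar\eps^2\ge\VV_T$. Let $N$ be the least power of two with $N\ge T/B$, so that $N\le\min\{H,2T/B\}$. Consider a later epoch. Its guess satisfies $0<U\le4\VV_T\le4H\bar\eps^2$. Let $M$ be the largest element of $\{1,2,4,\dots,H\}$ that is at most $\max\{1,U/\bar\eps^2\}$, and let $k=(B,N,M)$. Then $s_k\ge\min\{\sqrt U,\bar\eps\}$, so Lemma~\ref{lem:epoch} applies. The level may be chosen in hindsight because that lemma holds on every path. Moreover $M\ge U/(4\bar\eps^2)$ and $H\le2m$, which gives
\[
q_k\le512\,(m/B)^2Z/U .
\]

The guesses grow by a factor of at least $4$, so the $h$-th guess from the end ($h=0,1,\dots$) is at most $4^{1-h}\VV_T$. The function $U\mapsto U\log(512(m/B)^2Z/U)$ increases on $(0,4Z]$. For that epoch, therefore,
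\[
U\log q_k\le4^{1-h}\VV_T\Big(\log\frac{128m^2Z}{B^2\VV_T}+h\log4\Big).
\]
The square roots of these bounds sum to at most a constant times the first of them. Likewise, the values $\sqrt U$ and $\sqrt{\VV_{t_1}}$ sum over the epochs to $O(\sqrt{\VV_T})$. Adding Lemmas~\ref{lem:price} and~\ref{lem:epoch} over all epochs gives
\[
\sum_{I\in\mathcal P_B}\max_i\sum_{t\in I}r^\circ_{t,i}\le C\sqrt{\frac TB\,\VV_T\log\frac{emZ}{B\VV_T}}+\frac1{b(1-\pi)}\sum_{t=1}^TY_t ,
\]
where the square root is read as zero if $\VV_T=0$. The last sum has mean zero. Since $m\ge B$, the function $(v,z)\mapsto v\log(emz/(Bv))$ is nonnegative, jointly concave and nondecreasing in each variable on $\{0\le v\le z\}$. The same holds for its square root. Jensen's inequality, with $\E\VV_T\le V$ and $\E Z\le\kappa V$, completes the proof.\qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:batch}}

We use the block argument of~\cite{besbes,wei,baykal}. Clearly $\RR_T\le b\sum_t\max_i\E r_{t,i}$. Since $r_0=0$, this is at most $bTD$ for any algorithm.

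Let $B\le T$ be a power of two. For a block $I=[a,a']$, let $i_I$ maximize $\E r_{a,i}$, and let $D_I=\sum_{a<t\le a'}\|\E r_t-\E r_{t-1}\|_\infty$. The difference $\max_i\E r_{t,i}-\E r_{t,i_I}$ is zero for $t=a$ and at most $2D_I$ for the other $t\in I$. The point $i_I$ is forced at most once, and $r_{t,i}\le1$. With $\chi=\ind{b\ge2}$, Lemma~\ref{lem:block} gives
\begin{equation}
\label{eq:tradeoff}
\frac{\RR_T}b\le C\sqrt{\frac{VT}B\log\frac{e\kappa m}B}+2(B-1)D+\chi\,\frac{2T}B .
\end{equation}

Let $R=\sqrt[3]{VDT\Lambda_\kappa}+\chi\sqrt{DT}$. If $R\ge TD$, we are done. Otherwise let $B$ be the largest power of two that is at most $\max\{1,R/D\}$. Then $B\le T$, $(B-1)D\le R$ and $B\ge\max\{1,R/(2D)\}$. Since $R/D\ge\sqrt[3]{VT/D^2}$, we have $\log(e\kappa m/B)\le\log(2e)+\Lambda_\kappa\le3\Lambda_\kappa$. The right side of~\eqref{eq:tradeoff} is thus at most
\[
C\sqrt{6VDT\Lambda_\kappa/R}+2R+4\chi DT/R\le(\sqrt6\,C+6)R .\tag*{\qed}
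\]

\subsection{Proof of Theorem~\ref{thm:ens}}

Let $u_{t,i}=\mu_{t,i}-\mu_{t,1}$ and $h_t=\|u_t-u_{t-1}\|_\infty$, so that $\E\sum_th_t\le D$. Replacing $\mu_t$ by $u_t$ does not change $\bar\RR_T$. Put $v_t=\opt(u_t,A_{t+1})$, so $v_0=0$. Fix a power of two $B\le T$. For a block $I=[a,a']$, let $G_I\subseteq A_{a'+1}$ attain $v_{a'}$. The points of $G_I$ are unlabeled and not forced throughout $I$.

\emph{The set $G_I$ is nearly optimal.} For $t\in I$ we have
\[
u_t(G_I)\le v_{a'}+b\sum_{t<\tau\le a'}h_\tau,\qquad
\opt(u_t,A_t)\ge\opt(u_t,A_a)\ge v_{a-1}-b\sum_{a\le\tau\le t}h_\tau .
\]
Hence $0\le u_t(G_I)-\opt(u_t,A_t)\le v_{a'}-v_{a-1}+b\sum_{\tau\in I}h_\tau$. The sum over all rounds is at most $B(v_T+b\sum_th_t)\le2bB\sum_th_t$, which has expectation at most $2bBD$.

\emph{The regret against $G_I$ is small.} Let $Z_I=\sum_{t\in I}(\E[\xi_t\mid\FF_t]-\xi_t)$. Since $\hat r_t$ is $\FF_t$-measurable,
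\[
\sum_{t\in I}\big(\dotp{\rho_t}{u_t}-u_t(G_I)\big)=\sum_{t\in I}r^\circ_t(G_I)+Z_I(G_I)\le b\max_i\sum_{t\in I}r^\circ_{t,i}+b^{1-1/p}\|Z_I\|_p
\]
for any $p\ge2$. The function $f=\|\cdot\|_p^2$ satisfies $f(x+y)\le f(x)+\dotp{\nabla f(x)}y+(p-1)f(y)$~\cite{dumbgen}. Applying this to the martingale differences that form $Z_I$ gives $\E\|Z_I\|_p^2\le4(p-1)n^{2/p}\sum_{t\in I}\E\eps_t^2$. With $p=2+\log m$,
\[
b^{1-1/p}\,\E\|Z_I\|_p\le2eb\Big(\log(em)\sum_{t\in I}\E\eps_t^2\Big)^{1/2}.
\]
Sum over blocks by Cauchy--Schwarz, and apply Lemma~\ref{lem:block} with $\kappa=T$. This gives
\[
\bar\RR_T/b\le C\sqrt{VT\log(em)/B}+2BD .
\]
Also $\bar\RR_T\le b\sum_t\E\osc(\mu_t)\le bTD$ for any algorithm. Choosing $B$ as in the previous proof, with $R=\sqrt[3]{VDT\log(em)}$, yields $\bar\RR_T\le Cb(R+D)$.\qed

\section{Implementation Details and Batch Sampling}
\label{app:impl}

\paragraph{Existence}
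The set $X_t$ is compact and convex. It contains a strictly positive vector: set $x_{k,0}=b\pi_k$ and spread the remaining mass evenly over the other pairs, using $|A_t|\ge b$. The objective is continuous and strictly concave, and its partial derivative in $x_j$ tends to $+\infty$ as $x_j\to0$. So the maximizer is unique, strictly positive and continuous in $\alpha$. The map $\alpha\mapsto\dotp{\rho_t}{\hat\ell_t}/b$ is then continuous from $[0,1]$ to itself. It has a fixed point, which bisection locates.

\paragraph{Computation}
For fixed $\alpha$, the optimal value is a concave function of $w=x(A_t)$, so $w$ is found by a one-dimensional search. For fixed $w$ the problem splits in two. The idle weights have total mass $b-w$ and lower bounds. The other weights have total mass $w$ and caps $x(i)\le w/b$. Each part needs a search for the multiplier of its mass constraint, and each active cap needs one inner search. Given the multipliers, every weight is obtained by inverting $F_j(\cdot,\tilde x_{t,j})$ in closed form. The searches are nested to depth four, and one pass over the weights costs $O(|A_t|\log^3(em))$.

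\paragraph{Sampling}
Given $\rho\in[0,1]^{A_t}$ with sum $b$, dependent rounding~\cite{gandhi} returns in linear time a random set of exactly $b$ points with marginals $\rho$. We apply it to the points in a uniformly random order, which makes the algorithm symmetric.

\section{Lower Bounds}
\label{app:lower}

Both constructions use a block length $B\in[T]$ and a bias $\delta\in(0,1/2]$. As in~\cite{besbes,wei}, the good choices are redrawn in every block. Each block of $\mathcal P_B$ has a set of \emph{good} points, and $G_t$ denotes the good set in round $t$. Given these sets, the losses are $\sigma$ times independent Bernoulli coins, with mean $(1-\delta)/2$ for good points and $1/2$ for the others. The predictions are zero. With $\Delta=\sigma\delta/2$, we have
\begin{equation}
\label{eq:env}
\eps_t\le\sigma,\qquad\bar\DD_T\le\frac{4\Delta T}B,\qquad
\bar\RR_T=\Delta\sum_t\E\big[\min\{b,|G_t\cap A_t|\}-|G_t\cap S_t|\big].
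\end{equation}
Let $L$ be the likelihood ratio of at most $B$ biased coins with respect to fair ones, and let $\E_0$ denote expectation under fair coins. Then
\begin{equation}
\label{eq:lr}
\E_0L^2\le(1+\delta^2)^B\le K,\qquad\E_0L^{-1}\le(1-\delta^2)^{-B}\le K^2,\qquad K:=e^{B\delta^2}.
\end{equation}
By Cauchy--Schwarz, an event of probability $p_0$ under the fair coins has probability at most $\sqrt{Kp_0}$ under the biased ones.

\subsection{Two Hard Environments}

\begin{lemma}[Few Good Points]
\label{lem:few}
Suppose $B\delta^2\le\frac18\log(em/B)$. For every algorithm there are good sets of size $b$ such that $\E\sum_tr_t(G_t)$ and $\bar\RR_T$ are both at least $b\Delta T/13$. If $b=1$ or the algorithm is symmetric, then also $\DD_T\le8\Delta T/B$.
\end{lemma}

\begin{proof}
Take the good sets to be consecutive groups of $b$ entries of a uniformly random permutation of $[n]$. Given the permutation,
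\[
\E r_t(G_t)=\Delta\,\E\big[|G_t\cap A_t|\,(1-\rho_t(G_t)/b)\big]\ge\Delta\,\E|G_t\cap A_{t+1}| .
\]
By~\eqref{eq:env}, the right side is also the contribution of round $t$ to $\bar\RR_T$.

Fix a block and a position in its group, and let $J$ be the point in that position. Condition on the earlier groups, the rest of this group, and the history before the block. Then $J$ is uniform on the points not yet listed, and at least $n-2bT\ge n/2$ of those are unlabeled. So $J$ is unlabeled at the start of the block with probability at least $1/2$. Condition on this too.

If the coins of $J$ were fair, $J$ would be independent of the learner's choices in the block, and it would be selected with probability at most $2bB/n=2B/m$. Since $m/B\ge4$, the hypothesis gives $K\le(m/(2B))^{1/2}$. So under the true coins, $J$ is selected in the block with probability at most $(2B/m)^{1/4}\le2^{-1/4}$. Thus each good point is still unlabeled after its block with probability at least $(1-2^{-1/4})/2>1/13$. Averaging over permutations, we find one for which both regret bounds hold.

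For this permutation, write $\E r_t=\Delta(y_t-y'_t)$, where
\[
y_{t,i}=\ind{i\in G_t}\PP(i\in A_t),\qquad y'_{t,i}=\E[\ind{i\in A_t}\rho_t(G_t)]/b .
\]
Let $p_t=\E|G_t\cap S_t|/b$. These numbers sum to at most $1$ over a block. Since $\|y'_t\|_\infty\le p_t$, the sequence $y'_t$ contributes at most $2\Delta$ per block to $\DD_T$. The vector $y_t$ changes by at most $1$ in the sup norm at the start of a block. Inside a block, $\|y_{t+1}-y_t\|_\infty=\max_{i\in G_t}\PP(i\in S_t)$. This equals $p_t$ if $b=1$. It also equals $p_t$ for a symmetric algorithm, because the points of a group are exchangeable. Hence each of the at most $2T/B$ blocks contributes at most $4\Delta$.
\end{proof}

\begin{lemma}[Many Good Points]
\label{lem:many}
Suppose $m\ge2^{32}$ and $B\delta^2\le\frac1{10}\log m$. For every algorithm there are good sets such that $\bar\RR_T\ge b\Delta T/8$.
\end{lemma}

\begin{proof}
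In each block, make every point good independently with probability $p=16K^2/m\le1/2$. Fix a round $t$.

We first bound the number of good points selected. By~\eqref{eq:lr},
\[
\PP(i\in S_t\mid i\in G_t)\le\sqrt{K\,\PP(i\in S_t\mid i\notin G_t)}\le\sqrt{2K\,\PP(i\in S_t)} .
\]
Multiply by $p$, sum over $i$, and apply Cauchy--Schwarz. This gives
\[
\E|G_t\cap S_t|\le p\sqrt{2Knb}=16\sqrt2\,K^{5/2}m^{-1/2}b\le23\,m^{-1/4}b\le b/8 .
\]

Next we show that $b$ good points often remain. Let $L_i$ be the likelihood ratio of the coins of point $i$ in the current block before round $t$, and let $l=1/(8K^2)$. Then $\PP(L_i<l\mid i\notin G_t)\le1/8$ by~\eqref{eq:lr} and Markov's inequality, and $\PP(L_i<l\mid i\in G_t)\le l\le1/8$. So with probability at least $1/2$, at most $n/4$ points have $L_i<l$. Since $|A_t|\ge3n/4$, at least $n/2$ points of $A_t$ then have $L_i\ge l$.

Condition on all coins before round $t$ and on the learner's internal randomness. This determines $A_t$. The events $\{i\in G_t\}$ remain independent, with probabilities $pL_i/(1-p+pL_i)$. This probability is at least $pl=2b/n$ when $L_i\ge l$. On the event above, $|G_t\cap A_t|$ therefore dominates a binomial variable with $\lceil n/2\rceil$ trials and mean $b$. A binomial variable with an integer mean reaches that mean with probability at least $1/2$~\cite{kaas}. Hence $\PP(|G_t\cap A_t|\ge b)\ge1/4$.

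By~\eqref{eq:env}, round $t$ contributes at least $\Delta(b/4-b/8)$ on average over the good sets. Summing over $t$ and fixing a choice of good sets that attains the average proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Lambda=\Lambda_1$ in part (a) and $\Lambda=\log(em)$ in part (b). Put
\[
\phi=\frac D{\sigma T},\qquad\omega=\min\{1,\phi T,\sqrt[3]{\phi\Lambda}\},\qquad B=\lceil\omega/\phi\rceil\in[T],\qquad\delta=\omega/8 .
\]
Then $b\Delta T=\Gamma(\Lambda)/16$ and $8\Delta T/B\le D$. It remains to check the hypotheses of the two lemmas. If $B=1$, then $B\omega^2\le1$. If $B\ge2$, then $\phi<1$ and $B\le2\omega/\phi$, so $B\omega^2\le2\Lambda$.

(a) For $B=1$, Lemma~\ref{lem:few} applies at once. For $B\ge2$ we have $m\phi^{2/3}=e^\Lambda-e$ and $B\le2\phi^{-2/3}\Lambda^{1/3}$. If $\Lambda>3$, this gives $em/B\ge e(e^\Lambda-e)/(2\Lambda^{1/3})\ge e^\Lambda\Lambda^{-1/3}$, and so $\log(em/B)\ge\Lambda/3$. The last inequality also holds if $\Lambda\le3$, since $m\ge B$. Hence $B\delta^2\le\frac6{64}\log(em/B)$, and Lemma~\ref{lem:few} applies.

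(b) If $m\ge2^{32}$, then $B\delta^2\le\frac1{32}\log(em)\le\frac1{10}\log m$, and Lemma~\ref{lem:many} applies. Otherwise $\log(em)\le27$, so $\Gamma(\log(em))\le3\Gamma(\Lambda_1)$, and the environment from part (a) suffices.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

The lower bounds in (i) and (ii) are Theorem~\ref{thm:lower}. For the upper bounds, recall that every algorithm has regret at most $bTD$. \textsc{Greedy} has $\hat r_t(S)\le0$, and hence $r_t(S)\le b\eps_t$, for every $b$-subset $S$ of $A_t$. So it achieves $\bar\RR_T\le b\sqrt{VT}$, and also $\RR_T\le\sqrt{VT}$ when $b=1$. For $\sigma=1$, every algorithm has $\RR_T\le bT=b\sqrt{VT}$.

It remains to consider the case in which the middle term of $\Gamma$ is the smallest. This implies $D^2\le VT$, so $D\le\sqrt[3]{VDT}$. For $\sigma=1$ it also implies $\sqrt{DT}\le\sqrt[3]{VDT}$. Theorems~\ref{thm:main}, \ref{thm:batch} and~\ref{thm:ens} then give the upper bounds.

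For (iii), run \alg\ with zero predictions, so that $\eps_t\le1$. Apply Lemma~\ref{lem:block} with $V=T$, $\kappa=1$ and $T/2<B\le T$. A forced round adds at most $1$, and the bound $T$ is trivial. For the lower bound, apply Lemma~\ref{lem:few} with $\sigma=1$, $B=T$ and $\delta^2=\min\{1/4,\log(em/T)/(8T)\}$. Some good point $i$ then has $\E\sum_tr_{t,i}\ge\delta T/26$.\qed

\section{Discussion of Limitations \& Future Work}

Our lower bound for $\RR_T$ has $\kappa=1$. For unevenly spread errors it leaves a gap of $(\Lambda_\kappa/\Lambda_1)^{1/3}$, and we do not know which side is tight. For $b\ge2$ we also do not know whether the term $b\sqrt{DT}$ in Theorem~\ref{thm:batch} is needed when $V$ is small. In addition, $\DD_T$ depends on the algorithm, and for $b\ge2$ we control it in the lower bound only for symmetric algorithms. None of these issues affects the minimax rates for the ensemble regret or the static regret.

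As in~\cite{baykal}, regret is measured on the losses and pools that the learner itself produces, so the bounds concern informativeness scores and not test accuracy. We have not analyzed finite-precision searches or run experiments. Whether the improved rates lead to better trained models remains to be tested.

\end{document}
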